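# The Annotation Complexity of Precision-Recall Estimation: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how many exact annotations are needed to approximate the entire precision curve of a ranked list. We work under the weak monotonicity assumption of LOGSTRAT and ADASTRAT: precision does not increase across a gap of $m$ or more ranks. Fix the confidence and the smallest precision of interest, and let $m\le 2^{1/\epsilon}$. A $(1+\epsilon)$-approximation on a long list of $N$ items then takes
$$\Theta\Big(\epsilon^{-2}\min\{\sqrt m,\ \log N,\ 1/\epsilon\}\cdot\log\min\{m,\log N\}+\log\log N\Big)$$
annotations. We also obtain the tight dependence on the confidence, on the smallest precision, and on larger $m$. The square root comes from a new estimator that reads consecutive items from a random rank and stops by a ballot rule. On slowly declining curves it is polynomially cheaper than random sampling. Our lower bounds apply to every adaptive algorithm with direct access to the labels.

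## 1 INTRODUCTION

A model can produce and rank far more items than people can check. Anyone who uses such a list wants to know how its precision falls as the cutoff moves down, and every label needed to find out has a price. How many labels are enough?

Sabharwal and Sedghi (2017) studied this question under *weak monotonicity*: beyond an initial segment, precision does not increase between ranks that are at least $m$ apart. Fix the confidence and a lower bound $p_{\min}$ on precision. Their algorithm LOGSTRAT then gives a $(1+O(\epsilon))$-approximation from $O(m/\epsilon+\epsilon^{-2}\log N\log(\epsilon^{-1}\log N))$ annotations. Their other algorithm, PAULA, needs a stronger assumption. Sabharwal and Xue (2018) introduced ADASTRAT, which chooses adaptively where to estimate precision. It uses $O(m/\epsilon+\epsilon^{-2}k\log k)$ annotations, where $k=\epsilon^{-1}\log(\epsilon^{-1}\log N)$.

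The regret bound and the lower bound of Sabharwal and Xue count calls to a precision oracle. They leave open how many *annotations* are necessary, and whether estimating precision by random sampling is the right approach.

We answer both questions (Theorem 1). Random sampling is not always the right approach. Suppose that precision is of constant order and falls by $d\ge\epsilon$ when the rank doubles. Random sampling spends about $1/\epsilon^2$ labels on this stretch of the curve. We show that about $md^2/\epsilon^2$ suffice, given a slightly coarser estimate. Our estimator starts at a random rank and reads forward until the items seen look too good. The probability that it survives $m$ steps measures the decline of the curve, and its average length is governed by the same decline (Theorem 2).

Since the total decline is at most 1, all doublings together cost only as much as $\sqrt m$ doublings at the random sampling price. Our algorithm, PROBESTRAT, turns this into a guarantee for the whole curve (Theorem 4). For example, when $m$, $\log N$ and $1/\epsilon$ are comparable, the LOGSTRAT and ADASTRAT bounds are of order $\epsilon^{-3}$ up to logarithms. The true complexity is of order $\epsilon^{-5/2}\log(1/\epsilon)$.

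We prove matching lower bounds (Theorems 5 and 6). They also show that the cost is not monotone in the length of the curve. If the decline is spread evenly over $L$ doublings, the cost grows until $L\approx\sqrt m$ and then falls.

### 1.1 RELATED WORK

Sampling designs for evaluation metrics have been studied extensively (Aslam et al., 2006; Marchant and Rubinstein, 2021). So has the selection of one cutoff with guaranteed precision (Arasu et al., 2010; Kang et al., 2020). Our task, a guarantee at all ranks at once, is that of Sabharwal and Sedghi (2017) and Sabharwal and Xue (2018). From them we take the model, geometric stratification, and the idea of skipping stretches on which monotonicity already determines the curve.

Meister and Nietert (2021) learn a distribution function on $n$ points from $O(\epsilon^{-3}\log n)$ threshold queries, using one noisy binary search (Karp and Kleinberg, 2007) per level. The $1/\epsilon$ branch of our upper bound follows this scheme. Our search routine combines the backtracking walk of Feige et al. (1994) with the quantile device of Gretta and Price (2024). The identity behind our estimator is a form of the cycle lemma and the ballot theorem (Dvoretzky and Motzkin, 1947; Takács, 1967).

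To our knowledge, the use of this identity for estimation, the bound on its cost, the hard distributions, and the resulting complexity formula are new.

## 2 PRELIMINARIES

A ranked list has fixed unknown labels $v_1,\dots,v_N\in\{0,1\}$. Items with label 1 are *positive*. Let
$$S(r)=\sum_{i\le r}v_i,\qquad p(r)=S(r)/r .$$
The function $p$ is the **precision function**. It also determines the recall $S(r)/S(N)$. An **annotation** reveals one label exactly. A *window* is a set of consecutive ranks, and its *density* is its fraction of positives. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

We use two standard devices. Aborting a procedure at 200 times a known bound on its expected cost adds at most $0.005$ to its failure probability. If an estimate of a curve is uniformly accurate with probability at least $2/3$, then the pointwise median of $O(\log(1/\delta))$ independent copies is uniformly accurate with probability $1-\delta$.

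### 2.1 WEAK MONOTONICITY

**Definition 1** (Sabharwal and Sedghi, 2017). A list is *$(\tilde r,m)$-weak monotone* if $p(r_2)\le p(r_1)$ whenever $r_1\ge\tilde r$ and $r_2\ge r_1+m$.

We assume $\tilde r\le m$ throughout, which can be arranged by increasing $m$. The definition is equivalent to
$$S(x+\ell)-S(x)\le \ell\,p(x)\qquad(x\ge\tilde r,\ \ell\ge m).\tag{1}$$

It is convenient to work with infinite lists. To **pad** a list with $N\ge2m$, replace its last $m$ labels by zeros and append infinitely many zeros. This preserves weak monotonicity. Indeed, if $r_1\le N-m$, the new precision at $r_2$ is at most $p(\min\{r_2,N\})\le p(r_1)$, and after rank $N-m$ the new precision never increases. Padding changes $p$ on $[1,N]$ by a factor of at most $N/(N-m)$, because $S(N)\le Np(N-m)$.

In an infinite weak monotone list,
$$p(x)\le(1+m/y)\,p(y)\qquad(x\ge y\ge\tilde r).\tag{2}$$
For $x\ge y+m$ this is immediate. Otherwise, use $S(x)\le S(y+m)\le(y+m)p(y)$.

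### 2.2 ANNOTATION COMPLEXITY

Fix $\epsilon\in(0,1]$, $\delta\in(0,1/3]$ and a floor $p_{\min}\in[0,1/2]$. An output $\hat p$ is **correct** if it is within a factor $1+\epsilon$ of $p$ at every rank where $p(r)\ge p_{\min}$. Let $Q^*$ be the least budget of annotations with which a randomized adaptive algorithm is correct with probability $1-\delta$ on every $(\tilde r,m)$-weak monotone list of length $N$. Define
$$\pi=\max\{p_{\min},1/m\},\qquad \Lambda=\min\{\sqrt{m\pi},\ \log_2N\},$$
$$K=\min\{\Lambda,1/\epsilon\},\qquad H=\log_2\Big(2+\frac{m\pi}{\ln(1/\delta)}\Big).$$

**Theorem 1.** *There are absolute constants $m_0$ and $\epsilon_0>0$ such that, if $m_0\le m\le N$, $\epsilon\le\epsilon_0$ and $N\ge(\ln(1/\delta)/(\epsilon\pi))^{10}$, then*
$$Q^*=\Theta\left(\frac{K\ln(\Lambda/\delta)+H\ln(H/\delta)}{\epsilon^2\pi}+\log\log N\right).$$

This follows from Theorems 4 and 6 below. The term in $H$ pays for the first ranks, where the assumption says little. Since $H=O(\Lambda)$, it can be dropped whenever $m\le2^{1/\epsilon}$. With no floor at all, that is $p_{\min}=0$, the theorem gives $Q^*=\Theta(m\epsilon^{-2}\ln(1/\delta)+\log\log N)$.

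Suppose instead that annotations can be repeated and that each is flipped independently with probability $\eta<1/2$. The lower bound still holds, since an algorithm can add such noise itself. Majority voting gives the upper bound with an extra factor $O((1-2\eta)^{-2}\log(Q^*/\delta))$.

## 3 CHARACTERIZING WEAK MONOTONE LISTS

What does (1) say about the labels themselves? We derive two consequences for infinite weak monotone lists.

### 3.1 FORCED DECAY

The left side of (1) is an integer, so the right side can be rounded down. The rounding loss forces precision to fall.

**Lemma 1.** *Let $r\ge2m$.*

*(a) If $p(r)<1/m$, no item after rank $r$ is positive.*

*(b) If $p(r)<1$, no item after rank $2^{24mp(r)}r$ is positive.*

*Proof.* Write $P=p(r)$, and tile the ranks after $r$ by windows of length $\ell\ge m$. By (1), each contains at most $\lfloor\ell P\rfloor$ positives. Taking $\ell=m$ proves (a).

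Now let $1/m\le P<1$. We claim that $\ell P$ has fractional part at least $1/2$ for some $\ell\in[m,3m]$. If $P>1-1/(2m)$, take $\ell=m$. Otherwise the distance from $P$ to the nearest integer lies in $[1/(2m),1/2]$. As $\ell$ runs from $m$ to $3m$, the point $\ell P\bmod1$ then makes a full turn in steps of at most $1/2$, so it visits $[1/2,1)$.

For this $\ell$, every tile has density at most $P-1/(6m)$. The first tile endpoint $r'\ge2r$ therefore has $p(r')\le P-1/(12m)$. Since $r'+m\le4r$, we get $p(4r)\le p(r)-1/(12m)$. This can happen at most $12mP$ times before precision falls below $1/m$, and then (a) applies. ∎

Thus a list with $p(N)=\Omega(1)$ and an error among its first $2m$ items has $m=\Omega(\log N)$. On such lists, the initial segment that ADASTRAT annotates in full already has $\Omega(\epsilon^{-1}\log N)$ items.

The lemma also explains why Theorem 1 is compatible with the $\Omega(\log N)$ query bound of Sabharwal and Xue. Their hard curves keep gaining positives at polynomially small precision, which by (a) requires $m=N^{\Omega(1)}$.

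### 3.2 COUNTING BY READING AHEAD

Fix a rank $y\ge\tilde r$ and a **ceiling** $a>0$, meaning that $p(x)\le a$ for all $x\ge y$. Define the *deficit*
$$D(x)=ax-S(x).$$
Since $a$ is known, estimating increments of $D$ is the same as estimating increments of $S$.

**Definition 2.** A *probe at $x$* draws $u$ uniformly from $(0,a)$ and reads $v_{x+1},v_{x+2},\dots$ in order. It stops and *fails* as soon as the first $\ell$ labels contain more than $a\ell-u$ positives. It *succeeds* if it reads $m$ labels without failing.

**Theorem 2.** *Let $s_x$ be the success probability of a probe at $x$, and let $\ell_x$ be the expected number of labels it reads. Put $G=D(2y)-D(y)+3ma$. Then, for every $r\ge y$,*
$$\Big|\,a\sum_{x=y}^{r-1}s_x-\big(D(r)-D(y)\big)\Big|\le ma,\qquad\text{and}\qquad\sum_{x=y}^{2y-1}\ell_x\le y+\frac{2mG}{a}.$$

*Proof.* By (1), $D(x+\ell)\ge D(x)$ for $x\ge y$ and $\ell\ge m$. Hence the future minimum $F(x)=\min_{x'\ge x}D(x')$ is attained in $[x,x+m)$. The function $F$ is nondecreasing, and
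$$D(x)-ma\le F(x)\le D(x)\le F(x+m).\tag{3}$$
The first inequality holds because $(x,x+m]$ contains at most $ma$ positives.

A probe at $x$ succeeds exactly when $D(x)+u\le F(x+1)$. We have $F(x+1)\le D(x)+a$ and $F(x)=\min\{D(x),F(x+1)\}$. Therefore
$$a\,s_x=\big(F(x+1)-D(x)\big)_+=F(x+1)-F(x).$$
Summing over $x$ and using (3) proves the first claim.

Every probe reads its first label, which accounts for the term $y$. For $x<z<x+m$, the probe at $x$ reads $v_{z+1}$ exactly when $D(x)+u$ lies in the possibly empty interval
$$I_{x,z}=\Big(D(x),\ \min_{x<x'\le z}D(x')\Big].$$
This has probability $|I_{x,z}|/a$.

For fixed $z$ these intervals are disjoint: if $x_1<x_2<z$, the right end of $I_{x_1,z}$ is at most $D(x_2)$, which is the left end of $I_{x_2,z}$. By (3), all of them lie between $F(\max\{y,z-m\})$ and $F(z+m)$. When we sum over $y<z\le2y+m$, each increment of $F$ is counted at most $2m$ times. Thus
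$$\sum_{x,z}|I_{x,z}|\le2m\big(F(2y+2m)-F(y)\big)\le2mG.\qquad∎$$

So if the density is below the ceiling by a fraction $d$, and $y\ge m/d$, a probe at a random rank succeeds with probability $O(d)$ and reads $O(1+md)$ labels on average. Both the variance and the cost shrink with $d$.

## 4 THE PROBESTRAT ALGORITHM

The main subroutine, SWEEP, estimates a stretch of an infinite weak monotone list to additive error $\alpha P$. Its inputs satisfy $0<\alpha<1$, $R\ge1200m/\alpha$, $p(R)\le P\le1$ and $L\ge1$. Write
$$R_j=2^jR,\qquad f_j=p(R_j)/P,\qquad d_j=f_{j-1}-f_j .$$
Then $1\ge f_0\ge\dots\ge f_L\ge0$. We call the window $(R_{j-1},R_j]$ **scale $j$**.

SWEEP halves its error repeatedly. At each stage, the current estimates supply ceilings for the probes of the next stage. It relies on two lemmas, proved in the Appendix.

**Lemma 2.** *Let $\alpha\le\gamma\le1$. Suppose we know $S(R)$ to within $\alpha PR/300$ and have estimates $\hat f_i$ with $|\hat f_i-f_i|\le\gamma$ for all $i$. For each $j\ge1$ there is a procedure, called a* trial, *that with probability $0.99$ estimates $p/P$ to within $\gamma/100$ on all of scale $j$. It reads $O(t_j/(\gamma^2P))$ labels, where*
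$$t_j=\sum_{i=1}^j2^{i-j}\min\{1,\ (d_i+\gamma)+mP(d_i+\gamma)^2\}.$$

A trial for $j=0$ returns the known estimate of $f_0$, and we set $t_0=0$.

**Lemma 3.** *Fix a threshold $\tau$ and an unknown interval $A$ of indices. Suppose that each comparison "is $f_j\ge\tau$?" with $j\notin A$ is answered correctly with probability at least $0.99$, conditionally on the past. Using $O(\ln(L/\delta))$ comparisons, one can output at most 20 indices with the following property. With probability $1-\delta$, they include an element of $A$, or they include both indices of the pair with $f_j\ge\tau>f_{j+1}$, if there is such a pair.*

---

**Algorithm 1:** SWEEP$(R,P,L,\alpha,\delta)$

1. Estimate $S(R)$ to within $\alpha PR/300$ by uniform sampling. Set every $\hat f_j=0$.
2. For $\gamma=1,\frac12,\frac14,\dots$, while $\gamma>\alpha$:
   - For each multiple $\tau$ of $\gamma/10$ in $[0,1]$, run the search of Lemma 3. Answer a comparison at $j$ from $\hat f_j$ if $|\hat f_j-\tau|>\gamma$, and from a fresh trial otherwise.
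   - Call the indices returned, together with $0$ and $L$, *anchors*. Estimate $p/P$ on each anchor's scale by a median of trials.
   - On every other scale, use the new estimate of $f_j$ at the nearest anchor $j$ to its left. Update all $\hat f_j$.
3. Return $P$ times the last estimate of $p/P$.

---

The cost depends on the shape of the curve through
$$\Psi=\sum_{j=1}^L\min\{1,mPd_j^2\},\qquad W(\gamma)=\min\{L,\ 1/\gamma,\ 1+\Psi+\gamma mP\}.$$

**Theorem 3.** *With probability $1-\delta$, SWEEP estimates $p$ to within $\alpha P$ on all of $[R,R_L]$ and uses $O\big(W(\alpha)\ln(L/\delta)/(\alpha^2P)\big)$ annotations.*

Since $\min\{1,x^2\}\le x$ and $\sum_jd_j\le1$, we have $\Psi\le\sqrt{mP}$. Also $\min\{1/\alpha,\alpha mP\}\le\sqrt{mP}$. Hence
$$W(\alpha)\le\min\{L,\ 1/\alpha,\ 1+2\sqrt{mP}\}.\tag{4}$$

### 4.1 THE WHOLE CURVE

To obtain relative error, we call SWEEP once for each halving of precision. Lemma 1 limits the number of scales in each call. It also lets us find the start of the decline by a binary search on single labels. Put $\alpha=\epsilon/20$ and $\tilde l=\lceil1200m/\alpha\rceil$.

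---

**Algorithm 2:** PROBESTRAT

1. If $N>\tilde l$, pad the list. Estimate $p$ up to rank $\min\{\tilde l,N\}$ by stratified sampling (Appendix A.4). If $N\le\tilde l$, stop.
2. Binary search for a $j\ge0$ such that the label at rank $2^{j+1}\tilde l$ is 0, and either $j=0$ or the label at rank $2^j\tilde l$ is 1. Set $R=2^{\max\{0,\,j-24m-1\}}\tilde l$, and output 1 on $(\tilde l,R]$.
3. For $P=1,\frac12,\frac14,\dots$, while $P\ge\pi/2$:
   - Run SWEEP$(R,P,L_P,\alpha,\delta\pi/(8P))$, where $L_P=5+\lceil\min\{48mP,\log_2N\}\rceil$.
   - Let $R'$ be the first of $R,2R,4R,\dots$ whose estimate is at most $0.4P$. Output the estimates on $(R,R']$ and set $R\leftarrow R'$.
4. For $r>R$, output $\hat p(R)R/r$, where $\hat p(R)$ is the value already output at $R$.

---

**Theorem 4.** *For all $N\ge2$, $m\geq1$, $\epsilon\le1$ and $\delta\le1/3$, PROBESTRAT is correct with probability $1-\delta$ within a budget of*
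$$\log_2\log_2N+O\left(\frac{K\ln(\Lambda/\delta)+H\ln(H/\delta)}{\epsilon^2\pi}\right)$$
*annotations. If it is promised that $p(N)\ge p_{\min}\ge1/m$, the first term can be removed.*

In particular, when precision is bounded below by a constant, $O(\epsilon^{-2}\sqrt m\ln(m/\delta))$ annotations suffice for lists of any length.

### 4.2 MATCHING LOWER BOUNDS

We first show that the shape-dependent cost of SWEEP is optimal for evenly declining curves.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $P\le3/4$, $1\le L\le c\min\{mP,1/\epsilon\}$ and $R\ge C(m^2+\ln(1/\delta)/(\epsilon^2P))$. Consider infinite weak monotone lists with $p(R)\le P$ and $d_1,\dots,d_L\le1/L$. Estimating $p$ to within $\epsilon P$ on $[R,R_L]$, with probability $1-\delta$, takes*
$$\Theta\left(\min\Big\{L,\frac{mP}{L}\Big\}\frac{\ln(L/\delta)}{\epsilon^2P}\right)$$
*annotations. The lower bound holds for $(1,m)$-weak monotone lists that have $p\ge0.9P$ up to rank $R_L$ and no positives after it.*

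The obstacle in the proof is that weak monotonicity constrains every window. Independent random labels eventually violate it, while regular patterns are easy to learn. We draw blocks from a smoothly truncated product distribution, so that the constraint holds with certainty. A martingale argument then shows that an adaptively chosen label from such a block is, up to a constant, no more informative than an independent sample.

**Theorem 6.** *Under the conditions of Theorem 1,*
$$Q^*=\Omega\left(\frac{K\ln(\Lambda/\delta)+H\ln(H/\delta)}{\epsilon^2\pi}\right)\qquad\text{and}\qquad Q^*\ge\log_2\log_2N-2 .$$
*The term in $K$ is necessary even if $p\ge p_{\min}$ is promised at all ranks. An algorithm that chooses all its items before seeing any label needs $\Omega(\log N\cdot\ln(1/\delta)/(\epsilon^2\pi))$ annotations.*

With the other parameters fixed, adaptivity thus reduces the number of annotations from $\Omega(\log N)$ to $\log_2\log_2N+O(1)$.

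## 5 CONCLUSION

We determined the number of exact annotations needed to approximate a weak monotone precision function. Up to a logarithmic factor, and apart from the first ranks and one binary search, the whole curve costs as much as $\min\{\sqrt{m\pi},\log N,1/\epsilon\}$ point estimates. The first of these bounds is reached by reading consecutive items with a stopping rule.

Our results are theoretical, and we have not optimized the constants. With noisy annotations, our upper and lower bounds differ by a logarithmic factor.

## A APPENDIX: PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Lemma 2

Fix a scale $i$ and a parameter $\sigma>0$, and write $y=R_{i-1}$. We give two estimators $X_i(r)$ of $S(r)-S(y)$ for $y\le r\le2y$. Both have independent increments, bias at most $4mP$, and variance at most $\sigma^2P^2y^2$.

*Random sampling.* Read each item of the scale a Poisson$(\rho)$ number of times, with $\rho=1/(\sigma^2Py)$. Let $X_i(r)$ be the number of positive readings up to rank $r$, divided by $\rho$. This is unbiased. By (1) the scale has at most $Py$ positives, which gives the variance bound. The expected cost is $1/(\sigma^2P)$.

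*Probing.* Let $a=P(\hat f_{i-1}+2\gamma)\le4P$. By (2), $a$ is a ceiling. Since $m/y\le\gamma$, the quantity $G$ of Theorem 2 satisfies
$$G\le Py(2d_i+15\gamma)\le gPy,\qquad\text{where }\ g=2(\hat f_{i-1}-\hat f_i)+19\gamma\le23(d_i+\gamma).$$
Put $\rho=g/(\sigma^2Py)$, and launch a Poisson$(\rho a)$ number of probes at each $x\in[y,2y)$. Let
$$X_i(r)=a(r-y)-\rho^{-1}\,\#\{\text{successful probes at ranks below }r\}.$$
The success counts at different ranks are independent Poisson variables. By Theorem 2, the bias is at most $ma$ and the variance is at most $G/\rho$. The expected cost is at most
$$\rho(ay+2mG)\le\frac{4(g+mPg^2)}{\sigma^2P}.$$

The number $g$ is known, so we can use the estimator with the smaller cost bound.

For $r$ in scale $j$, the trial estimates $S(r)$ by adding $\sum_{i<j}X_i(R_i)+X_j(r)$ to the estimate of $S(R)$. In scale $i$ it uses $\sigma^2=c_0\gamma^22^{j-i}$, for a small constant $c_0$. The total variance is at most $2c_0\gamma^2P^2R_{j-1}^2$. By Kolmogorov's maximal inequality, with probability $0.995$ the random error is at most $\gamma PR_{j-1}/300$ throughout the scale.

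The total bias is at most $4jmP\le\gamma PR_{j-1}/300$, and the error in $S(R)$ obeys the same bound. Dividing by $Pr\ge PR_{j-1}$ gives the stated accuracy. The expected cost is $O(t_j/(\gamma^2P))$, and we abort at 200 times its computable bound. ∎

### A.2 Proof of Lemma 3

Let $k\in\{0,\dots,L+1\}$ be the number of indices with $f_j\ge\tau$. Build a balanced binary tree whose nodes are intervals of possible values of $k$. Extend each leaf by an infinite chain of copies of itself.

Walk from the root for $n$ steps, where $n$ is a multiple of 6 and a sufficiently large constant times $\ln(L/\delta)$. At each step, use at most three comparisons to ask whether $k$ lies in the current interval and which child contains it. Move to the parent if the answer is that it does not, and to the indicated child otherwise. Finally, sort the at most $3n$ compared indices, with multiplicity, and output every $(n/6)$-th one. If the walk ends on the chain of a value $k'$, also output those of $k'-1$ and $k'$ that are valid indices.

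By Azuma's inequality, with probability $1-\delta$ at most $n/6$ steps contain a wrong answer at an index outside $A$. Assume this.

If more than $n/6$ comparisons were made in $A$, they are consecutive in the sorted list, so an element of $A$ is output.

Otherwise at most $n/3$ steps contain a wrong answer. Every other step moves toward the node at depth $n$ on the chain of $k$. The final distance to that node is therefore at most $2n/3$. The binary tree has depth less than $n/3$, so the walk ends on the chain of $k$. ∎

### A.3 Proof of Theorem 3

By Bernstein's inequality, Step 1 succeeds with probability $1-\delta/2$ using $O(\ln(1/\delta)/(\alpha^2P))$ labels. Give stage $\gamma$ the failure probability $\delta_\gamma=\delta\alpha/(4\gamma)$. These sum to at most $\delta/2$. Assume inductively that $|\hat f_j-f_j|\le\gamma$ for all $j$ at the start of the stage.

*Accuracy.* Let $B_\tau=\{j:|\hat f_j-\tau|\le\gamma\}$. Comparisons outside $B_\tau$ are free and correct. Lemma 3 applies with $A=\{j:|f_j-\tau|\le\gamma/100\}$.

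Each $j$ lies in at most 21 of the sets $B_\tau$, and a search with $B_\tau$ empty cannot fail. So only $O(L)$ searches and $O(L)$ medians can fail. Using $O(\ln(L/\delta_\gamma))$ comparisons or trials for each makes all of them succeed with probability $1-\delta_\gamma$.

Let $j<j'$ be consecutive anchors with $j'>j+1$. We claim that $f_j-f_{j'}\le\gamma/8$. Otherwise some threshold satisfies $f_{j'}+\gamma/100<\tau<f_j-\gamma/100$, and its search returns an index strictly between $j$ and $j'$.

By (2), $p/P$ lies in $[f_{j'}-m/R,\ f_j+m/R]$ on $[R_j,R_{j'}]$. Hence the new error is at most $\gamma/8+\gamma/100+m/R\le\gamma/2$ at every rank. After the last stage it is at most $\alpha$.

*Cost.* Every set $U$ of $O(1/\gamma)$ indices satisfies
$$\sum_{j\in U}t_j=O(W(\gamma)).\tag{5}$$
The bounds $O(L)$ and $O(1/\gamma)$ follow from $t_j\le2$. For the third bound, the minimum in the definition of $t_j$ is at most
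$$d_i+2\min\{1,mPd_i^2\}+\gamma+2mP\gamma^2 .$$
The first two terms contribute at most $2+4\Psi$ to (5). The last two contribute $O(1+\gamma mP)$.

Apply (5) to the set of anchors. Apply it also to a set containing one maximizer of $t_j$ from each nonempty $B_\tau$, recalling that an index serves at most 21 thresholds. The stage thus costs $O(W(\gamma)\ln(L/\delta_\gamma)/(\gamma^2P))$. Since $W(\gamma)\le(\gamma/\alpha)W(\alpha)$, the total over all stages is
$$O\Big(\frac{W(\alpha)}{\alpha^2P}\sum_\gamma\frac\alpha\gamma\ln\frac{4L\gamma}{\alpha\delta}\Big)=O\Big(\frac{W(\alpha)\ln(L/\delta)}{\alpha^2P}\Big).\qquad∎$$

### A.4 Proof of Theorem 4

Padding changes $p$ by a factor of at most $1+\alpha/1000$. It therefore suffices to achieve relative error $7\alpha$ at the ranks where the padded precision is at least $0.9p_{\min}$. From now on, $p$ refers to the padded list when $N>\tilde l$.

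*Step 1.* Read the first $\lceil1200\ln(1/\delta)/(\alpha\pi)\rceil$ labels. If $\pi=1/m$, this covers every rank up to $\tilde l$. Otherwise, $O(H)$ windows of the form $(y,2y]$ cover the remaining ranks up to $\tilde l$.

For such a window, read each item of rank at most $2y$ independently with probability $\rho=\min\{1,400/(\alpha^2\pi y)\}$. Estimate $S(r)$ by the number of positives seen up to rank $r$, divided by $\rho$. The running means of the inclusion indicators of the positive items form a reverse martingale. By Doob's inequality, with probability $0.995$ the relative error is at most $\alpha$ for all $r\le2y$ with $S(r)\ge\pi y/2$.

The expected cost is $O(1/(\alpha^2\pi))$. Aborting and taking medians handles all windows with probability $1-\delta/2$, using $O(H\ln(H/\delta)/(\epsilon^2\pi))$ labels.

*Step 2.* The label at rank $2^{\lceil\log_2N\rceil}\tilde l$ is 0, so the search reads at most $\log_2\log_2N+O(1)$ labels. If $R>\tilde l$, the label at rank $2^{24m+1}R$ is 1, and Lemma 1 gives $p(R)=1$. The output on $(\tilde l,R]$ is thus exact. Since $p(2^{j+1}\tilde l)<1$, Lemma 1 also shows that there is no positive after rank $2^{48m+2}R$.

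*Step 3.* The failure probabilities of the calls sum to at most $\delta/2$. Assume that none fails. We show that each call starts with $p(R)\le P$, which is trivial for $P=1$.

There is no positive after rank $2^{L_P-3}R$. This follows from the length of the original list, together with Step 2 when $P=1$ and Lemma 1 when $P<1$. Hence $p(2^{L_P}R)\le P/8$. So $R'$ exists, and $p(R')\le P/2$, as the next call requires.

Every point $2^iR<R'$ has precision at least $0.3P$. Thus $p\ge0.15P$ on $(R,R']$, and the relative error there is at most $7\alpha$.

For the cost, write $P=x\pi$ with $x\ge1/2$. Then $L_P=O(x\Lambda^2)$, and (4) gives $W(\alpha)=O(\sqrt x\,K)$. The values of $x$ form a geometric sequence, so the calls cost
$$O\Big(\frac K{\epsilon^2\pi}\sum_xx^{-1/2}\ln\frac{2x\Lambda}\delta\Big)=O\Big(\frac{K\ln(\Lambda/\delta)}{\epsilon^2\pi}\Big).$$

*Step 4.* Now $p(R)<\pi/2$. If $\pi=1/m$, there are no further positives by Lemma 1. The output then inherits the relative accuracy of $\hat p(R)$. If $\pi=p_{\min}>1/m$, then (2) shows that all later ranks have precision below $0.9p_{\min}$, and nothing is required of them.

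The cost bounds hold on the event that nothing fails, so we may halt the algorithm when it reaches its budget.

Finally, suppose that $p(N)\ge1/m$ is promised. Then the padded list has a positive at a rank of at least $N/(2m)$. Replace the search in Step 2 by the choice $R=\max\{\tilde l,\lfloor2^{-26m}N\rfloor\}$. Both conclusions of Step 2 still hold, the first by Lemma 1 and the second because $2^{48m+2}R\ge N$. ∎

## B APPENDIX: PROOFS OF THE LOWER BOUNDS

We may assume that an algorithm obeys its budget on all inputs. By taking medians of a constant number of runs, we may also assume that it fails with probability at most $\delta_0=\min\{\delta,1/200\}$. Its *transcript* consists of its random bits and the answers it receives.

### B.1 Three Lemmas

The first lemma is a standard change-of-measure argument.

**Lemma 4.** *Let $J\ge2$. For each $\omega\in\{0,\dots,J-1\}^n$, let $\mathbb P_\omega$ be the law of the transcript on some random list. Let $Q_k$ count the annotations in the $k$-th of $n$ disjoint sets of ranks. Suppose that:*

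- *the transcript determines an estimate $\hat\omega$ with $\mathbb P_\omega(\hat\omega\ne\omega)\le\delta'\le1/100$ for all $\omega$;*
- *$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le\lambda\,\mathbb E_\omega Q_k$ whenever $\omega'$ is obtained from $\omega$ by increasing coordinate $k$.*

*Then $Q=\max_\omega\mathbb E_\omega\sum_kQ_k$ is at least $\frac n{4\lambda}\ln(nJ/\delta')$.*

*Proof.* There are $J^nn(J-1)/2$ such pairs $(\omega,\omega')$. Their divergences sum to at most $\lambda(J-1)J^nQ$, so the average divergence is at most $2\lambda Q/n$.

By data processing, each divergence is at least $0.99\ln(1/\mathbb P_{\omega'}(\hat\omega=\omega))-\ln2$. The probabilities in this expression sum to at most $J^n\delta'$. By Jensen's inequality, the average divergence is at least
$$0.99\ln\frac{n(J-1)}{2\delta'}-\ln2\ \ge\ \frac12\ln\frac{nJ}{\delta'}.\qquad∎$$

Our random lists share a **frame**. They have $\lfloor PR\rfloor$ ones, then zeros up to rank $R$, then scales $1,\dots,L$, and then only zeros. Call a window *short* if its length lies in $[m,2m)$.

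**Lemma 5.** *Let $R\ge2m$, $\Delta>0$, $q_0=P$ and $0\le q_j\le q_{j-1}-\Delta$. Suppose that a list with this frame satisfies the following for each $j\ge1$:*

*(i) scale $j$ begins with $2m$ zeros;*

*(ii) a short window of length $\ell$ contains at most $q_j\ell$ positives from scale $j$;*

*(iii) for $0\le x\le R_{j-1}$, the first $x$ items of scale $j$ contain at least $q_jx-\Delta R_{j-1}+1$ positives.*

*Then the list is $(1,m)$-weak monotone, $p\ge q_j$ on $[1,R_j]$, and scale $j$ has density in $[q_j-\Delta,q_j]$.*

*Proof.* If $S(R_{j-1})\ge q_{j-1}R_{j-1}-1$, then (iii) gives $p\ge q_j$ on $[R_{j-1},R_j]$. This holds for all $j$ by induction. On $[1,R]$ the precision is at least $p(R)\ge q_1$.

By (i), a short window contains positives from at most one scale. Every window of length at least $m$ splits into short windows. So, by (ii), it has density at most $q_j$ if all its positives come from scales $j$ or later. This gives (1) for $x\ge\lfloor PR\rfloor$, and for smaller $x$ we have $p(x)=1$. Together with (iii), it also gives the density claim. ∎

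The third lemma supplies the random blocks. For $x\in\{0,1\}^m$, let
$$\operatorname{disc}_q(x)=\max_{t\le m}\Big|\sum_{i\le t}(x_i-q)\Big|.$$

**Lemma 6.** *Let $P/2\le q\le P\le3/4$, let $mP$ exceed a sufficiently large constant, and put $\Gamma=7\sqrt{mP}$. There are distributions $\nu_\theta$ on $\{0,1\}^m$, for $0\le\theta\le1/2$, such that:*

*(a) $\operatorname{disc}_q\le2\Gamma$ on their support;*

*(b) the mean number of positives under $\nu_\theta$ exceeds that under $\nu_0$ by at least $c_1\theta\sqrt{mP}$, for an absolute constant $c_1>0$;*

*(c) if a random list contains any number of blocks drawn from $\nu_\theta$, independently of each other and of the rest, and the law of the rest does not depend on $\theta$, then the transcript of any algorithm satisfies*
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{\theta^2}m\,\mathbb E_0[\text{number of annotations in these blocks}].$$

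*Proof.* Let $\beta$ be the product Bernoulli$(q)$ distribution and let
$$w=\min\{1,\ (2-\operatorname{disc}_q/\Gamma)_+\}.$$
By Kolmogorov's inequality, $\mathbb E_\beta w\ge3/4$. Let $\nu_0=w\beta/\mathbb E_\beta w$. Put
$$Z=\sum_i(x_i-q),\qquad\psi=\frac{Z-\mathbb E_{\nu_0}Z}{4\Gamma},\qquad\nu_\theta=(1+\theta\psi)\,\nu_0 .$$
Where $w>0$ we have $\operatorname{disc}_q\le2\Gamma$ and $|\psi|\le1$. So each $\nu_\theta$ is a probability distribution, and (a) holds.

The difference of means in (b) is $\theta\operatorname{Var}_{\nu_0}(Z)/(4\Gamma)$. Every value of $Z$ has probability $O(1/\sqrt{mP})$ under $\beta$, and hence under $\nu_0\le\frac43\beta$. These values are spaced 1 apart, so $\operatorname{Var}_{\nu_0}(Z)=\Omega(mP)$. This proves (b).

For (c), first consider a deterministic decision tree that reads $T$ distinct labels of one block. Let $M$ be the conditional mean of $\psi$ under $\nu_0$, given the answers. We claim that
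$$\mathbb E_{\nu_0}M^2\le\mathbb E_{\nu_0}T/m.\tag{6}$$

Let $A_i$ and $B_i$ be the conditional means of $w\psi$ and $w$ under $\beta$ after $i$ answers. Then $A_0=0$, $B_0\ge3/4$, and $M=A_T/B_T$ when $B_T>0$.

Changing one label changes $w$ by at most $1/\Gamma$. It changes $w\psi$ by at most $2/\Gamma$, because $\psi$ changes by $1/(4\Gamma)$ and $|\psi|\le1$ where $w>0$. Since $\beta$ is a product distribution, the increments of the martingales $A_i$ and $B_i$ have conditional variances at most $4q/\Gamma^2$ and $q/\Gamma^2$.

Let $T'$ be the smaller of $T$ and the first time at which $B_i<1/2$. On $\{T'>i\}$ we have $B_i\ge1/2$, so $\beta(T'>i)\le2\nu_0(T'>i)$. Therefore $\mathbb E_\beta T'\le2\,\mathbb E_{\nu_0}T$.

If $B_{T'}\ge1/2$, then $T'=T$ and $B_TM^2\le2A_{T'}^2$. On the complementary event, $|M|\le1$ and Chebyshev's inequality give
$$\mathbb E_\beta[B_TM^2;\ B_{T'}<\tfrac12]\le\tfrac12\,\beta(B_{T'}<\tfrac12)\le8\,\mathbb E_\beta(B_{T'}-B_0)^2 .$$
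Combining these bounds,
$$\mathbb E_{\nu_0}M^2=\frac{\mathbb E_\beta[B_TM^2]}{B_0}\le\frac43\cdot\frac{16q}{\Gamma^2}\,\mathbb E_\beta T'\le\frac{43q}{\Gamma^2}\,\mathbb E_{\nu_0}T .$$
Since $\Gamma^2\ge49mq$, this proves (6).

Now consider the whole list. The likelihood ratio of a transcript is $\prod_b(1+\theta M_b)$, where $M_b$ is the $\nu_0$-mean of $\psi$ given the labels read in block $b$. Once the random bits and all labels outside $b$ are fixed, the algorithm acts on $b$ as a decision tree. Hence $\mathbb E_0M_b=0$, and (6) applies to $M_b$. Part (c) follows from $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. ∎

### B.2 Proof of Theorem 5

For these lists $\Psi\le mP/L$, so $W(\epsilon)\le\min\{L,3mP/L\}$. Theorem 3 gives the upper bound.

For the lower bound, if $mP>L^2/c$, decrease $m$ to $\lceil L^2/(cP)\rceil$. This only shrinks the class of lists, and it preserves both the hypotheses and the claimed bound. So assume $mP\le2L^2/c$. Set
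$$\Delta=\frac P{10L},\qquad q_j=P-j\Delta,\qquad\kappa=\min\Big\{\frac12,\frac{m\Delta}{56\Gamma}\Big\},\qquad\theta=\frac{40\epsilon\sqrt{mP}}{c_1\kappa}.$$
Then $\kappa=\Theta(\min\{1,\sqrt{mP}/L\})$ and $\theta=O(\epsilon\max\{\sqrt{mP},L\})=O(\sqrt c)$. For small $c$ we have $\theta\le1/2$, $\Delta\ge4/m$ and $12\Gamma/m\le P/10$.

*The lists.* For $\omega\in\{0,1\}^L$, fill scale $j$ of the frame with the following, in order:

1. $2m$ zeros;
2. $n_j=\lfloor\kappa R_{j-1}/m\rfloor$ independent blocks from $\nu_{\theta\omega_j}$, with $q=q_j-12\Gamma/m$;
3. $2m$ zeros;
4. the regular sequence $\lfloor xq'\rfloor-\lfloor(x-1)q'\rfloor$ for $x=1,2,\dots$, with $q'=q_j-1/m$.

Our assumption on $R$ ensures that these parts fit and that $n_j\ge\kappa R_{j-1}/(2m)$.

We check the conditions of Lemma 5. A short window of length $\ell$ meets at most one of parts 2 and 4. In part 2 it meets at most three blocks, so it gains at most $q\ell+12\Gamma\le q_j\ell$ positives. In part 4 it gains at most $q'\ell+1\le q_j\ell$. This is (ii).

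For (iii), the number of positives among the first $x$ items falls short of $q_jx$ by at most
$$4m+14\Gamma n_j+\frac{R_{j-1}}m+1\le\frac{\Delta R_{j-1}}2+4m+1\le\Delta R_{j-1}-1 .$$

So every list in the support is weak monotone, with $p\ge0.9P$ up to $R_L$. Moreover $p(R_j)\le(p(R_{j-1})+q_j)/2$, and induction gives $p(R_j)\le q_j+\Delta$. Hence $d_j\le2\Delta/P\le1/L$.

*Recovering $\omega$.* Estimates of $p(R_{j-1})$ and $p(R_j)$ to within $\epsilon P$ determine the density of scale $j$ to within $3\epsilon P$. By Lemma 6(b), the two values of $\omega_j$ give expected densities at least $20\epsilon P$ apart.

The count in each block lies in an interval of length $4\Gamma$. By Hoeffding's inequality, the density is within $\epsilon P$ of its expectation except with probability $2\exp(-\epsilon^2PR_{j-1}/400)$. For large $C$, these probabilities sum to at most $\delta_0$. So $\omega$ can be recovered with error probability at most $2\delta_0$.

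*Information.* By Lemma 6(c), Lemma 4 applies with $n=L$, $J=2$ and $\lambda=\theta^2/m=O(\epsilon^2P/\kappa^2)$. It gives the lower bound $\Omega(L\kappa^2\ln(L/\delta)/(\epsilon^2P))$, as claimed. ∎

### B.3 Proof of Theorem 6

**The bound $K\ln(K/\delta)/(\epsilon^2\pi)$.** Take $c\le1/2$ from Theorem 5, and set
$$P=\max\{3\pi/2,\ 1/(cm)\},\qquad L=\max\{1,\lfloor cK\rfloor\},\qquad R=\lfloor N/2^L\rfloor\ge\sqrt N/4.$$
Then $P=\Theta(\pi)$, $L=\Theta(K)$ and $L^2\le mP$. Also $P\le3/4$ if $m_0$ is large.

Apply Theorem 5 with $m$ replaced by $\min\{m,\lceil L^2/(cP)\rceil\}=O(1/(\epsilon^2\pi))$. Its conditions hold by our assumption on $N$ when $\epsilon_0$ is small. Truncate its hard lists at rank $N$. Since $R_L\ge0.9N$, they have $p\ge0.81P\ge p_{\min}$ everywhere. A correct output has additive error at most $\epsilon P$ on $[R,R_L]$, so the bound follows.

The same construction with $L=1$ works for every $R\in[\sqrt N,N/2]$. On some distribution of lists, it forces $\Omega(\ln(1/\delta)/(\epsilon^2\pi))$ expected annotations inside $(R,2R]$. For a non-adaptive algorithm this expectation does not depend on the list. Summing over $\Omega(\log N)$ disjoint windows proves the last claim of the theorem.

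**The bound $K\ln\Lambda/(\epsilon^2\pi)$.** If $\Lambda\le\epsilon^{-8}$, this follows from the previous bound. Otherwise set
$$P=3\pi/2,\quad n=\lfloor1/(400\epsilon)\rfloor,\quad J=\lfloor\Lambda^{1/8}\rfloor,\quad L=nJ\le\Lambda^{1/4},\quad\Delta=\frac P{20L}\le\epsilon P .$$
Decrease $m$ to $\lfloor\Lambda^2/\pi\rfloor$, and let $R=\lfloor N/2^L\rfloor$. Since $\Lambda\le\log_2N$ and $1/\pi\le N^{1/10}$, we have $\Delta R\ge6m$.

For $\omega\in\{0,\dots,J-1\}^n$, put
$$q_j=P-j\Delta-20\epsilon P\cdot\#\{k:(k-1)J+\omega_k<j\}\ \ge\ 0.9P .$$
Thus $\omega_k$ is the position of one extra downward step within the $k$-th group of $J$ scales. Scale $j$ consists of $2m$ zeros followed by periodic repetitions of a single block of $m$ independent Bernoulli$(q_j-\Delta/4)$ labels.

By Kolmogorov's inequality, all $L$ blocks have discrepancy at most $m\Delta/48$, except with probability $O(L^3/(mP))\le1/200$. On this event, a short window gains at most $(q_j-\Delta/4)\ell+m\Delta/8\le q_j\ell$ positives from scale $j$. The shortfall on any prefix of the scale is at most $\Delta R_{j-1}/3+3m\le\Delta R_{j-1}-1$. So Lemma 5 applies, and again $p\ge p_{\min}$ everywhere.

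A correct output then determines every $q_j$ to within $4\epsilon P$, and hence determines $\omega$. Changing $\omega_k$ changes the Bernoulli parameters only in group $k$, and by at most $20\epsilon P$. Reading a repeated label adds no information. By the chain rule, Lemma 4 applies with $\lambda=O(\epsilon^2P)$ and $\delta'=1/100$. It gives $\Omega(n\ln J/(\epsilon^2\pi))$, as required.

**The bound $H\ln(H/\delta)/(\epsilon^2\pi)$.** If $H\le1/\epsilon$, then $H=O(K)$, and the first bound suffices. Otherwise let $P=3\pi/2$, $L=\lfloor H/2\rfloor$ and $R=\lfloor m/2^{L+2}\rfloor$. For $\omega\in\{0,1\}^L$, fill scale $j$ of the frame with independent Bernoulli$(P(1-20\epsilon\omega_j))$ labels.

We have $\epsilon^2PR=\Omega(\epsilon^22^{H/2}\ln(1/\delta))$, and $\epsilon^22^{H/2}$ is as large as we wish when $\epsilon_0$ is small. By Chernoff's bound, with probability $1-\delta_0$ every scale has density within $\epsilon P$ of its mean.

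On this event, all $p(R_j)$ lie in $[0.9P,1.1P]$, so $p\ge0.45P$ up to rank $R_L\le m/4$. After $R_L$ the precision decreases, and after rank $m$ it is below $0.3P$. The list is therefore $(1,m)$-weak monotone. A correct output determines $\omega$ as before. Lemma 4, with $n=L$, $J=2$, $\lambda=O(\epsilon^2P)$ and $\delta'=2\delta_0$, gives the bound.

**The bound $\log_2\log_2N-2$.** Consider the lists made of $z$ ones followed by zeros, where $z\le N$ is a power of 4. They are weak monotone, and there are at least $\log_4N$ of them. No output is correct for two of them: if $z<z'$, their precisions at rank $2z$ are $1/2$ and $1$.

For some fixing of its random bits, the algorithm is correct on at least two thirds of these lists. It then has at most $2^{Q^*}$ possible outputs, so $2^{Q^*}\ge\frac13\log_2N$. ∎
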